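# Training a Variational Autoencoder Runs a Diffusion: Global Convergence Guarantees for SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Known convergence rates for nonlinear Variational Autoencoders (VAE) bound the gradient of the ELBO. They do not say whether the trained model is good, or which model is obtained. We answer both questions for Gaussian VAE with wide frozen hidden layers, a small decoder variance and separate learning rates. Stochastic Gradient Descent (SGD) on the unmodified ELBO moves the latent codes along the probability flow of a diffusion model, with training time in the role of diffusion time. Started from the identity encoder, it reaches a nearly global optimum, learns the data distribution in Kullback-Leibler divergence, and returns a decoder close to the deterministic diffusion sampler. For a fixed regular distribution, which may be multimodal, the sample size, widths and number of iterations are polynomial in the inverse accuracy. Consistency holds without any smoothness of the density. For data on a manifold, a VAE with a bottleneck that starts from a chart also learns the density on the manifold.

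## 1 INTRODUCTION

Variational Autoencoders (Kingma and Welling, 2014; Rezende et al., 2014) and diffusion models (Y. Song et al., 2021) both turn Gaussian noise into data. A diffusion model prescribes the path between the two distributions, so its training is a regression problem. A VAE must find its own encoding by maximizing a non-concave Evidence Lower Bound (ELBO). This objective has useless stationary points, such as the collapsed posterior. It also does not identify the decoder, since maps that preserve the prior leave the generated law unchanged.

The optima of the ELBO are fairly well understood. Tang and Yang (2021) bound their excess risk, and Reizinger et al. (2022) describe the small-noise limit of the objective. Dai and Wipf (2019) show that Gaussian VAE can represent full-dimensional densities as the decoder variance vanishes. They argue that the density on a lower-dimensional manifold may be missed, and propose a second training stage.

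Much less is known about training. Surendran et al. (2025) establish a rate $\mathcal O(\log n/\sqrt n)$ for the squared gradient of deep Gaussian VAE with bounded parameters and smooth activations. Rohleff and Schropp (2026) prove convergence to stationary points in mixed-effects models. Results on the quality of the limit concern linear VAE (Lucas et al., 2019; Koehler et al., 2022), or objectives in which the divergence to the prior is removed or replaced (Wang and Huang, 2024).

Another line of work transports latent variables to a Gaussian by design, using the gradient flow structure of Fokker–Planck equations (Jordan et al., 1998). This has been done for invertible maps (Tabak and Vanden-Eijnden, 2010; Xu et al., 2023), and to correct a trained VAE with an auxiliary score network (Narayanan et al., 2026).

We show that, with suitable learning rates, ordinary ELBO training performs this transport by itself. To our knowledge, these are the first results that identify the nonlinear generator selected by VAE training. Our contributions are the following.

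- We prove that the SGD iterates of the encoder track the Ornstein–Uhlenbeck probability flow, and that training removes the mismatch between the codes and the prior (Theorem 3.3). No bound on the iterates is assumed, and ReLU hidden layers are allowed.
- From the identity encoder, we obtain a finite-sample guarantee in KL divergence at a polynomial rate, and show that the decoder approaches the diffusion sampler (Theorem 3.4). Consistency extends to all densities with finite entropy and finite moments (Corollary 3.5).
- With a bottleneck, we show that a VAE started from a chart of the data manifold learns the density on it. The exponents depend only on the latent dimension (Theorem 3.6).

## 2 NOTATION AND BACKGROUND

**Notations.** The data and latent spaces are $\mathbb R^d$ and $\mathbb R^k$. The Euclidean and Frobenius norms are written $|\cdot|$, and the operator norm $\|\cdot\|_{\rm op}$. For arrays indexed by the training points $x_1,\dots,x_N$, we set
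$$\operatorname{avg}a_i=\frac1N\sum_{i=1}^N a_i,\qquad \langle a,a'\rangle=\operatorname{avg}a_i\cdot a'_i,\qquad \|a\|^2=\langle a,a\rangle .$$
Gradients with respect to arrays refer to this inner product. The prior is $p=\mathcal N(0,\mathrm I_k)$, and $G_\#\varrho$ is the image of a law $\varrho$ under $G$.

**Background.** Consider a decoder $\mathcal N(G(z),c^2\mathrm I_d)$, encoder distributions $q_i=q(\cdot|x_i)$ and a prior $\varrho$. Up to the constant $\frac d2\log(2\pi c^2)$, the negative ELBO is
$$F^\varrho(G,q)=\operatorname{avg}\Big\{\frac{\mathbb E_{q_i}|x_i-G(Z)|^2}{2c^2}+\mathrm{KL}(q_i\|\varrho)\Big\},\qquad F=F^p .$$
For a law $\nu$ on $\mathbb R^d$, let
$$m_\nu(x)=\int e^{-|x-x'|^2/2c^2}\,\nu(\mathrm dx'),\qquad \Lambda_N(\nu)=-\operatorname{avg}\log m_\nu(x_i).$$
Jensen's inequality gives
$$F^\varrho(G,q)\ \ge\ \Lambda_N(G_\#\varrho)\ \ge\ F_{\min}:=\inf_\nu\Lambda_N(\nu)\in[0,\log N].\tag{1}$$
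The upper bound on $F_{\min}$ is obtained by taking for $\nu$ the empirical law. We call $\Delta=F-F_{\min}$ the *global gap*. It compares the ELBO with the exact log-likelihood of every model with decoder variance $c^2$, whatever its prior, architecture or latent dimension.

**The Probability Flow.** Given a density $\rho$ on $\mathbb R^k$, let $\rho_t$ be the law of $e^{-t}Z+\sqrt{1-e^{-2t}}\,\xi$, where $Z\sim\rho$ and $\xi\sim p$ are independent. The function $f_t=\log(\rho_t/p)$ solves
$$\partial_tf_t=\operatorname{tr}\nabla^2f_t-z\cdot\nabla f_t+|\nabla f_t|^2 .\tag{2}$$
The probability flow is defined by $\partial_t\Phi_t=-\nabla f_t(\Phi_t)$ and $\Phi_0=\mathrm{id}$. It transports $\rho$ to $\rho_t$. The map $\Phi_\infty^{-1}$ transports $p$ to $\rho$ and was introduced by Kim and Milman (2012). It is the deterministic diffusion sampler (DDIM) with exact scores in continuous time (J. Song et al., 2021; Y. Song et al., 2021).

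## 3 GLOBAL CONVERGENCE OF VAE

**The Model.** Let $\chi$ and $\psi$ be the frozen hidden layers of the decoder and encoder, and let $(\mu^0,U^0)$ be a frozen initial encoder. We set
$$G_\theta(z)=\theta\chi(z),\qquad \mu_\phi(x)=\mu^0(x)+\phi^\mu\psi(x),\qquad U_\phi(x)=U^0(x)+\phi^U\psi(x).$$
The trainable linear maps $\theta$, $\phi^\mu$ and $\phi^U$ take values in $\mathbb R^d$, $\mathbb R^k$ and the symmetric $k\times k$ matrices. The encoder is $q_\phi(\cdot|x)=\mathcal N\big(\mu_\phi(x),\Sigma(U_\phi(x))\big)$, where
$$\Sigma(U)=c^2\exp\big(\tfrac13\operatorname{arsinh}U\big).$$
This activation maps onto all positive definite matrices, so no covariance is excluded. The generated law is $p_\theta=((G_\theta)_\#p)*\mathcal N(0,c^2\mathrm I_d)$.

**The Algorithm.** Start from $\theta_0=0$ and $\phi_0=0$. At step $n$, draw a uniform training point $x$ and $\xi\sim p$, and form the reparameterized loss
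$$\ell_n=\frac{\big|x-G_\theta\big(\mu_\phi(x)+\Sigma(U_\phi(x))^{1/2}\xi\big)\big|^2}{2c^2}+\mathrm{KL}(q_\phi(\cdot|x)\|p).$$
With $t_n=n\gamma$, the simultaneous updates are
$$\phi^\mu_{n+1}=\phi^\mu_n-\gamma\nabla_{\phi^\mu}\ell_n,\qquad \phi^U_{n+1}=\phi^U_n-\gamma\kappa_{t_n}\nabla_{\phi^U}\ell_n,\qquad \theta_{n+1}=\theta_n-\gamma\lambda\nabla_\theta\ell_n .\tag{3}$$
There is no projection, clipping or added penalty. For an accuracy $\varepsilon$ and a fixed $a\ge0$, we take
$$c=\varepsilon^8,\qquad \kappa_t=\varepsilon^{-1}e^{a(1-e^{-t})},\qquad T=\log(1/\varepsilon),\qquad n_\varepsilon=\lceil T/\gamma\rceil .$$
When $a=0$, all three learning rates are constant. When $a>0$, the covariance rate has a warm-up.

### 3.1 Convergence Analysis in the General Setting

We use three assumptions.

**Assumption 1.** The density $\rho$ has the form $e^{\zeta}\,\mathcal N(\cdot\,;0,\Gamma)$, where $\Gamma\succ0$ and $\zeta$ is smooth with bounded derivatives of orders one to four.

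This includes $\nu*\mathcal N(0,\Gamma)$ for every compactly supported $\nu$, because the derivatives of $\zeta$ are then cumulants of a bounded vector. Log-concavity is not required. The density $\rho$ describes the initial codes. It appears only in the analysis.

**Assumption 2.** For fixed $r$ and $C_0$, we have $N\le\varepsilon^{-r}$, $\max_i|x_i|\le\varepsilon^{-1}$, $\operatorname{avg}(|\mu^0(x_i)|^2+|U^0(x_i)|^2)\le C_0$, and
$$\Delta_0:=\inf_G F^\rho(G,q_{\phi_0})-F_{\min}\le1 .$$

Thus $\Delta_0$ is the gap of an ideal two-stage model, which keeps the initial encoder and is given both the prior $\rho$ and the best decoder. It does not count the mismatch between $\rho$ and $p$, which can be arbitrarily large.

**Assumption 3.** For a fixed $s$ and a resolution $J$:

(i) The matrix $K=N^{-1}(\psi(x_i)\cdot\psi(x_j))_{i,j}$ satisfies $\eta:=\|K-\mathrm I_N\|_{\rm op}\le1/4$.

(ii) We have $|\chi(0)|+\operatorname{Lip}\chi\le J^s$. For every $J$-Lipschitz $G:\mathbb R^k\to[-1,1]$, there is a vector $\vartheta$ with $|\vartheta|\le J^s$ and $\sup_{|z|\le J}|G(z)-\vartheta\cdot\chi(z)|\le1/J$.

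These overparameterization conditions concern only the frozen layers. They hold at polynomial width. To see this, define the random Fourier layer $\mathsf f_\sigma(z)=m^{-1/2}(\cos\omega_j\cdot z,\ \sin\omega_j\cdot z)_{j\le m}$, with independent $\omega_j\sim\mathcal N(0,\sigma^{-2}\mathrm I)$ (Rahimi and Recht, 2007).

**Proposition 3.1.** *Let $\varepsilon$ be small enough and $J$ large enough.*

*(i) Any features that are linearly independent on the training set give $\eta=0$ after whitening. Without whitening, $\psi=\sqrt N\mathsf f_\sigma$ gives $\eta\le\varepsilon$ with probability at least $1-\varepsilon$, provided $m\ge(N/\varepsilon)^3$ and $0<\sigma\le(\varepsilon/N)\min_{i\ne j}|x_i-x_j|$.*

*(ii) Assumption 3(ii) holds with $s=4k+1$ for a ReLU network of size polynomial in $J$. It also holds, with probability at least $1-1/J$, for $\chi=\mathsf f_\sigma$ with $\sigma=J^{-3}$ and $m\ge J^{8k+5}$.*

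The loss depends on the encoder through $y=(\mu_i,U_i)_{i\le N}$, its values on the training set. Write $V=(1+\|U\|^2)^{1/2}$. The best measurable decoder and the corresponding loss are
$$G_y(z)=\frac{\sum_ix_iq_i(z)}{\sum_iq_i(z)},\qquad F^*(y)=F(G_y,y).$$
Let $g=(g^\mu,g^U)$ be the gradient of $F(G,\cdot)$ at $y$, evaluated at $G=G_y$. The next result relates this gradient to the Ornstein–Uhlenbeck generator.

**Proposition 3.2.** *Let $\max_i|x_i|\le R$, and let $f\in C^3(\mathbb R^k)$ satisfy $|\nabla^2f|\le1$ and $|\nabla^3f|\le1$. For any $y$, put $v_i=\nabla f(\mu_i)$. There is an array $D$ with $\|D\|\le6V$ such that*
$$\Big|\langle g^\mu,v\rangle+\langle g^U,D\rangle-\operatorname{avg}\big\{\mu_i\cdot\nabla f(\mu_i)-\operatorname{tr}\nabla^2f(\mu_i)\big\}\Big|\le C_k\big(\sqrt{cRV}\,F^*(y)^{3/4}+c^2V\big).$$

No invertibility of the encoder is needed, and no derivative of the decoder appears in the bound. The identity comes from deforming the latent space in the encoder and the decoder at once. It is a nonlinear counterpart of the rescaling argument of Damm et al. (2023).

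**Theorem 3.3.** *For all $r,s$ there are exponents $r_1,r_2,r_3$ with the following property. Take $J=\varepsilon^{-r_1}$, $\lambda=\varepsilon^{-r_2}$ and $\gamma=\varepsilon^{r_3}$. Let Assumptions 1–3 hold, and let $\varepsilon\le\varepsilon_0$. With probability at least $1-\varepsilon$, the iterates of (3) satisfy, for all $n\le n_\varepsilon$:*

*(i) Tracking:*
$$\operatorname{avg}\big|\mu_{\phi_n}(x_i)-\Phi_{t_n}(\mu^0(x_i))\big|^2\le C(1+t_n)(\Delta_0+\varepsilon+\eta^2).$$

*(ii) Global gap: if $t_n\ge1$,*
$$\Delta(\theta_n,\phi_n)\le C_*\Delta_0+C\big(\varepsilon+\eta^2+t_ne^{-t_n}\big).$$

*The constants $C,C_*,\varepsilon_0$ depend only on $\rho,d,k,r,s,C_0,a$. Moreover, $C_*=1$ when $a\ge a_0$, where $a_0$ depends only on $\rho$.*

With the warm-up, a VAE with a fixed Gaussian prior therefore matches the ideal two-stage model, up to the stated errors.

The proof evaluates the ELBO with the moving prior $\rho_t$ in place of $p$. By (1), the resulting gap is nonnegative. By (2) and Proposition 3.2, its drift is $-\|g^\mu-\nabla f_t(\mu)\|^2$, up to terms that we control. The gap therefore stays small while $\rho_t$ converges to $p$, and the encoder gradient is forced to approximate the relative score $\nabla f_t$. This strategy adapts the relative entropy method of Yau (1991), and is related to the energy-dissipation approach of Sandier and Serfaty (2004).

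### 3.2 Full-Dimensional Data

From now on, the training points are independent draws from $\pi$. We take $N=\lceil\varepsilon^{-17(k+4)}\rceil$, $r=17(k+4)+1$ and $s=4k+1$, with the hyperparameters of Theorem 3.3. We suppose that Assumption 3 holds with $\eta^2\le\varepsilon$. For random features, the failure probabilities of Proposition 3.1 are added to those below. The last iterate is written $(\hat\theta,\hat\phi)$.

In this subsection, $k=d$, $\mu^0(x)=x$ and $U^0=0$. This initialization contains no information about $\pi$.

**Theorem 3.4.** *Let $\pi$ satisfy Assumption 1, and let $\Phi$ be its probability flow. For every $a\ge0$ and all small $\varepsilon$, with probability at least $1-2\varepsilon$, each of*
$$\Delta(\hat\theta,\hat\phi),\qquad \mathrm{KL}(\pi\|p_{\hat\theta}),\qquad \operatorname{avg}|\mu_{\hat\phi}(x_i)-\Phi_\infty(x_i)|^2,\qquad \mathbb E_p\big[1\wedge|G_{\hat\theta}-\Phi_\infty^{-1}|^2\big]$$
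*is at most $C\varepsilon\log(1/\varepsilon)$, where $C$ depends only on $\pi$ and $a$.*

With a budget of $n$ iterations, this is a rate $\mathcal O(n^{-\alpha})$ for some $\alpha>0$ depending only on $d$. The second and fourth bounds are population guarantees. In particular, two such VAE trained on independent samples decode the same noise to nearly the same output, although the objective does not impose this.

Smoothness is not needed for consistency.

**Corollary 3.5.** *Let $\pi$ have finite moments of all orders and $\mathrm{KL}(\pi\|p)<\infty$. For every $\delta>0$ there is $a$ such that, for all small $\varepsilon$, $\mathrm{KL}(\pi\|p_{\hat\theta})\le\delta$ with probability at least $1-2\varepsilon$.*

### 3.3 Data on a Manifold

Let $\Psi:\mathbb R^k\to\mathbb R^d$ be a bi-Lipschitz $C^2$ embedding with bounded second derivative, and put $\mathsf G=\nabla\Psi^\top\nabla\Psi$. The data are $x_i=\Psi(u_i)$ with $u_i\sim\rho$. We start from the chart, with the covariance of the Laplace approximation:
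$$\mu^0(x_i)=u_i,\qquad \Sigma(U^0(x_i))=c^2\,\mathsf G(u_i)^{-1}.\tag{4}$$
This encoder knows the manifold and is independent of the density on it. It models the situation for which Dai and Wipf (2019) propose a second stage.

**Theorem 3.6.** *Let $\rho$ satisfy Assumption 1 and start from (4). For every $a\ge0$ and all small $\varepsilon$, with probability at least $1-2\varepsilon$, each of*
$$\Delta(\hat\theta,\hat\phi),\qquad \operatorname{avg}|\mu_{\hat\phi}(x_i)-\Phi_\infty(u_i)|^2,\qquad \mathbb E_p\big[1\wedge|G_{\hat\theta}-\Psi\circ\Phi_\infty^{-1}|^2\big]$$
*is at most $C\varepsilon\log(1/\varepsilon)$, where $C$ depends only on $\rho$, $\Psi$ and $a$.*

Since $\Psi\circ\Phi_\infty^{-1}$ transports $p$ to $\pi$, the bounded-Lipschitz distance between $p_{\hat\theta}$ and $\pi$ is $\mathcal O(\sqrt{\varepsilon\log(1/\varepsilon)})$. All exponents depend on $k$ and not on $d$. The failures reported by Koehler et al. (2022) occur in a different regime, with a trained decoder variance and a diagonal encoder.

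## 4 DISCUSSION

In the regime studied here, SGD on the ELBO converges globally and selects the same generator as a diffusion model. The fast decoder supplies the score implicitly, and the encoder mean integrates the probability flow.

The results have several limits. Only output layers are trained. The encoder interpolates the training set, so its guarantees concern training points, while those of the generator hold out of sample. The exponents are large, and the constants grow at least exponentially with the regularity bounds on $\rho$. The manifold result needs the warm start (4).

The proof also uses full covariances, since the flow shears the posteriors. Diagonal encoders add a term to the small-noise objective (Reizinger et al., 2022), and their limiting flow remains to be found. Other open cases are badly conditioned encoder kernels, Adam, and learning the chart itself.

---

# Supplementary Materials

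**Notations.** We write $\Sigma_i=\Sigma(U_i)$, $S_i=\Sigma_i^{1/2}$ and $Z_i=\mu_i+S_i\xi$ with $\xi\sim p$. Constants $C$ may change from line to line and never depend on $\varepsilon$, which is taken small enough. With $V_i=(1+|U_i|^2)^{1/2}$, the inequality $e^{|\operatorname{arsinh}u|}\le2\sqrt{1+u^2}$ gives
$$\|S_i\|_{\rm op}\le c(2V_i)^{1/6},\qquad \|S_i^{-1}\|_{\rm op}\le c^{-1}(2V_i)^{1/6},\qquad \operatorname{avg}\operatorname{tr}\Sigma_i\le Cc^2V.\tag{5}$$

## A CONVERGENCE PROOFS

### A.1 Proof of Proposition 3.2

**The direction.** Let $B_i=\nabla^2f(\mu_i)$. We move $\mu_i$ with velocity $v_i$ and $\Sigma_i$ with velocity $B_i\Sigma_i+\Sigma_iB_i$. Let $D_i$ be the resulting velocity of $U_i=\sinh(3\log(\Sigma_i/c^2))$.

Work in an eigenbasis of $U_i$, with eigenvalues $\sinh\beta_j$. The eigenvalues of $\Sigma_i$ are $c^2e^{\beta_j/3}$. The divided-difference formula for the derivative of a matrix function gives
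$$(D_i)_{jl}=(\cosh\beta_j+\cosh\beta_l)\,\frac{\tanh((\beta_j-\beta_l)/2)}{\tanh((\beta_j-\beta_l)/6)}\,(B_i)_{jl},$$
where the ratio equals $3$ if $\beta_j=\beta_l$. The ratio is at most $3$ by concavity of $\tanh$ on $\mathbb R_+$. Hence $|D_i|\le6V_i$ and $\|D\|\le6V$.

**The KL term.** We have $\mathrm{KL}(q_i\|p)=\frac12(|\mu_i|^2+\operatorname{tr}\Sigma_i-\log\det\Sigma_i-k)$. Its derivative in this direction is
$$\mu_i\cdot v_i-\operatorname{tr}B_i+\operatorname{tr}(B_i\Sigma_i).$$
By (5), the average of the last term is $\mathcal O(c^2V)$.

**The reconstruction term.** Let $h_i(z)=|x_i-G_y(z)|^2/2c^2$. The formula for $G_y$ gives
$$|G_y|\le R,\qquad 0\le h_i\le 2R^2/c^2,\qquad |\nabla G_y(z)|\le2R\max_j|\Sigma_j^{-1}(z-\mu_j)|.\tag{6}$$
These bounds justify the differentiations and integrations by parts below. Our direction is tangent at $\tau=0$ to the law of $\mu_i+\tau v_i+(\mathrm I+\tau B_i)S_i\xi$. The derivative of the reconstruction term is therefore
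$$\mathcal D=\operatorname{avg}\mathbb E\big[\nabla h_i(Z_i)\cdot\big(v_i+B_i(Z_i-\mu_i)\big)\big].$$
The definition of $G_y$ gives, for every $z$,
$$\sum_iq_i(z)\nabla h_i(z)=c^{-2}\,\nabla G_y(z)^\top\sum_iq_i(z)(G_y(z)-x_i)=0 .$$
Thus $\operatorname{avg}\mathbb E[\nabla h_i(Z_i)\cdot\nabla f(Z_i)]=0$. Set $\mathsf r_i(z)=\nabla f(z)-v_i-B_i(z-\mu_i)$. Subtracting and integrating by parts,
$$\mathcal D=-\operatorname{avg}\mathbb E[\nabla h_i(Z_i)\cdot\mathsf r_i(Z_i)]=\operatorname{avg}\mathbb E\Big[h_i(Z_i)\big(\operatorname{div}\mathsf r_i(Z_i)-\mathsf r_i(Z_i)\cdot S_i^{-1}\xi\big)\Big].$$
Taylor's formula gives $|\mathsf r_i(Z_i)|\le|S_i\xi|^2/2$ and $|\operatorname{div}\mathsf r_i(Z_i)|\le\sqrt k\,|S_i\xi|$. By (5), the factor multiplying $h_i$ is at most $CcV_i^{1/2}(1+|\xi|^3)$ in absolute value. Its $L^4$ norm over $(i,\xi)$ is thus at most $CcV^{1/2}$.

Since $\operatorname{avg}\mathbb E h_i(Z_i)\le F^*(y)$, (6) bounds the $L^{4/3}$ norm of $h_i(Z_i)$ by $(2R^2/c^2)^{1/4}F^*(y)^{3/4}$. Hölder's inequality gives $|\mathcal D|\le C\sqrt{cRV}\,F^*(y)^{3/4}$. ∎

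### A.2 Proof of Theorem 3.3

Let $L$ be the constant of Lemma C.1. Define the excess loss of the decoder and the bias that it causes by
$$\mathcal E(\theta,y)=F(G_\theta,y)-F^*(y)=\frac{\operatorname{avg}\mathbb E|G_\theta(Z_i)-G_y(Z_i)|^2}{2c^2},\qquad b=(b^\mu,b^U)=\nabla_yF(G_\theta,y)-g.$$
The identity for $\mathcal E$ holds because $G_y$ is a conditional expectation.

The pathwise gradient is unbiased, since $\chi$ is Lipschitz and each $Z_i$ has a density. The conditional mean of one step of $(\theta,y)$ is therefore $\gamma(\dot\theta,\dot\mu,\dot U)$, where
$$\dot\theta=-\lambda\nabla_\theta F,\qquad \dot\mu=-K(g^\mu+b^\mu),\qquad \dot U=-\kappa_tK(g^U+b^U).\tag{7}$$
Here $K$ acts on the index $i$, and $\frac34\mathrm I\preceq K\preceq2\,\mathrm I$.

**The Lyapunov function.** Put
$$P=\frac{e^{-t}V^2}{\kappa_t},\qquad H=F^*(y)-F_{\min}-\operatorname{avg}f_t(\mu_i)+P,\qquad X=\operatorname{avg}|\mu_i-\Phi_t(\mu^0(x_i))|^2 .$$
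By Lemma C.1 and (5), $|\operatorname{avg}(\mathbb Ef_t(Z_i)-f_t(\mu_i))|\le Ce^{-t}c^2V\le P/2$. Moreover, (1) gives
$$F^*(y)-\operatorname{avg}\mathbb Ef_t(Z_i)=F^{\rho_t}(G_y,y)\ge F_{\min}.$$
Hence
$$H\ge P/2\quad\text{for all }(t,y),\qquad H(0,y_0)\le\Delta_0+C\varepsilon.\tag{8}$$

We localize to the region
$$\mathcal R=\big\{(\theta,y):\ \|\mu\|\le\varepsilon^{-1},\ V\le\varepsilon^{-2},\ F^*(y)\le\varepsilon^{-1},\ |\theta|^2\le\lambda\big\}.$$
It contains the initial point, since $F^*(y_0)\le\log N+C$. Let $\tau$ be the minimum of $n_\varepsilon$ and the first exit time from $\mathcal R$. Lemma A.1 controls the decoder and Lemma A.2 controls the noise.

**Lemma A.1.** *There is $M=\varepsilon^{-r_0}$, with $r_0\ge19$ depending only on $r$, such that the following holds whenever $J\ge M$ and $\lambda$ are fixed powers of $1/\varepsilon$. For $(\theta,y)\in\mathcal R$:*

*(i) some $\theta^\circ$ satisfies $|\theta^\circ|\le MJ^s$ and $\mathcal E(\theta^\circ,y)\le M/J^2$;*

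*(ii) if $F(G_\theta,y)\le\varepsilon^{-18}$, then $\|b\|^2\le M\mathcal E(\theta,y)+\varepsilon^3$.*

*Proof.* Call a quantity *moderate* if it is bounded by a power of $1/\varepsilon$ that depends only on $r$. Since $N\le\varepsilon^{-r}$, all the $\mu_i$, $U_i$ and $\Sigma_i^{\pm1}$ are moderate on $\mathcal R$.

Let $\Omega=\{|\xi|^2\le1/\varepsilon\}$. The integrands below are bounded by fixed powers of $\varepsilon^{-1}+|\xi|$. The contribution of $\Omega^c$ is therefore smaller than any power of $\varepsilon$.

(i) On $\Omega$, all the $Z_i$ lie in a centered ball of moderate radius. By (6), $G_y$ has a moderate Lipschitz constant on this ball. Compose $\varepsilon G_y$ with the projection onto the ball, apply Assumption 3(ii) to each coordinate, and divide by $\varepsilon$. This gives $|\theta^\circ|\le\sqrt d\,J^s/\varepsilon$, and $|G_{\theta^\circ}-G_y|\le\sqrt d/(\varepsilon J)$ on the ball. The claim follows.

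(ii) Differentiating the Gaussian density gives
$$b_i=\frac1{2c^2}\,\mathbb E\Big[\big(|G_\theta-G_y|^2+2(G_\theta-G_y)\cdot(G_y-x_i)\big)(Z_i)\ \nabla_{(\mu_i,U_i)}\log q_i(Z_i)\Big].$$
On $\Omega$, the last factor is moderate. By the Cauchy–Schwarz inequality, $\|b\|\le M'(\mathcal E+\sqrt{\mathcal E})+\varepsilon^2$ with $M'$ moderate. Since $\mathcal E\le\varepsilon^{-18}$, squaring proves the claim. ∎

We now fix $J=M^2$ and $\lambda=M^7J^{2s}$, which determines $r_1$ and $r_2$. For a function $\Theta(t,\theta,y)$, let $\mathcal A\Theta$ be $\partial_t\Theta$ plus the derivative of $\Theta$ along (7). For $H$, we use $g$ as the gradient of $F^*$. Subscripts $j,m,n$ below denote values along the iterates.

**Lemma A.2.** *If $r_3$ is large enough, depending only on $r$ and $s$, then with probability at least $1-\varepsilon$,*
$$\Theta_n\le\Theta_m+\sum_{j=m}^{n-1}\gamma\,(\mathcal A\Theta)_j+\varepsilon$$
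*for all $m\le n\le\tau$ and all $\Theta\in\{F,\ |\theta|^2,\ H,\ X\}$.*

*Proof.* Call a function *polynomially bounded* if it is at most a power, depending only on $r$ and $s$, of $\varepsilon^{-1}+|\theta|+\|y\|+|\xi|$.

The maps $\Sigma(U)^{\pm1/2}=c^{\pm1}(U+\sqrt{\mathrm I+U^2})^{\pm1/6}$ and their first two derivatives are polynomially bounded. So is one step of $(\theta,y)$ divided by $\gamma$.

The first two derivatives of $F(G_\theta,y)$ are also polynomially bounded. Indeed, $F$ is quadratic in $\theta$, and derivatives in $y$ can be placed on the Gaussian density. The same holds for $F(G,\cdot)$, uniformly over decoders with $|G|\le1/\varepsilon$. Since $F^*(y')\le F(G_y,y')$ with equality at $y'=y$, we obtain an upper Taylor bound for $F^*$ with gradient $g$.

Finally, (2) and Lemma C.1 give polynomial bounds on the first two derivatives of $(t,z)\mapsto f_t(z)$ and of $t\mapsto\Phi_t(\mu^0(x_i))$.

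Taylor's formula therefore gives, on $\{j<\tau\}$,
$$\Theta_{j+1}-\Theta_j\le\gamma(\mathcal A\Theta)_j+\gamma\,\mathsf m_{j+1}+\gamma^2\,\mathsf e_{j+1}.$$
Here $\mathsf m_{j+1}$ is a martingale difference and $\mathsf e_{j+1}\ge0$. The conditional expectation of $\mathsf m_{j+1}^2+\mathsf e_{j+1}$ is at most a power $Q$ of $1/\varepsilon$ that does not depend on $\gamma\le1$. The inequalities of Doob and Markov give
$$\mathbb P\Big(\max_{n\le\tau}\Big|\sum_{j<n}\gamma\,\mathsf m_{j+1}\Big|>\frac\varepsilon4\Big)+\mathbb P\Big(\sum_{j<\tau}\gamma^2\,\mathsf e_{j+1}>\frac\varepsilon2\Big)\le\frac{18(T+1)\gamma Q}{\varepsilon^2}.$$
Take $\gamma\le\varepsilon^4/Q$ and a union bound over the four functions. ∎

We work on the event of Lemma A.2, with $n\le\tau$.

**Step 1: the decoder keeps up.** We begin with the usual descent argument, as in Surendran et al. (2025). Since $K\succeq0$, we have $\mathcal AF\le-\lambda|\nabla_\theta F|^2$. The initial loss is at most $\varepsilon^{-18}/2+\varepsilon^{-1}$. Hence
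$$F_n\le F_m+\varepsilon\quad(m\le n),\qquad F_n+\lambda\sum_{j<n}\gamma|\nabla_\theta F|_j^2\le\varepsilon^{-18}.\tag{9}$$
Convexity in $\theta$ and Lemma A.1(i) give
$$\mathcal A|\theta|^2=-2\lambda\,\nabla_\theta F\cdot(\theta-\theta^\circ)-2\lambda\,\nabla_\theta F\cdot\theta^\circ\le-2\lambda\big(\mathcal E-M/J^2-MJ^s|\nabla_\theta F|\big).$$
We sum this inequality and use (9) with the Cauchy–Schwarz inequality:
$$\frac{|\theta_n|^2}{2\lambda}+\sum_{j<n}\gamma\,\mathcal E_j\le\frac{(T+1)M}{J^2}+MJ^s\sqrt{\frac{(T+1)M}{\lambda}}+\frac{\varepsilon}{2\lambda}\le\frac{\varepsilon^2}{M}.\tag{10}$$
Lemma A.1(ii) then gives
$$\sum_{j<n}\gamma\|b_j\|^2\le2\varepsilon^2.\tag{11}$$

**Step 2: the drift of $H$.** Let $v=(\nabla f_t(\mu_i))_i$ and $w=g^\mu-v$. Apply Proposition 3.2 to $e^tf_t/L$, with $R=1/\varepsilon$. On $\mathcal R$, its error term is $\mathcal O(\varepsilon^{7/4})$. Together with (2), this yields an array $D$ with $\|D\|\le6Le^{-t}V$ and
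$$-\operatorname{avg}\partial_tf_t(\mu_i)\le\langle w,v\rangle+\langle g^U,D\rangle+\varepsilon e^{-t}.$$
Consequently,
$$\mathcal AH\le\langle w,\dot\mu+v\rangle+\langle g^U,\dot U+D\rangle+\mathcal AP+\varepsilon e^{-t}.$$
For the first term, (7) gives
$$\dot\mu+v=-Kw+(\mathrm I-K)v-Kb^\mu,\tag{12}$$
so that
$$\langle w,\dot\mu+v\rangle\le-\tfrac34\|w\|^2+\|w\|\big(\eta\|v\|+2\|b^\mu\|\big)\le-\tfrac12\|w\|^2+2\eta^2\|v\|^2+8\|b^\mu\|^2 .$$
For the next two terms, using $\partial_tP=-(1+ae^{-t})P$,
$$\langle g^U,\dot U+D\rangle\le-\tfrac12\kappa_t\|g^U\|^2+4\kappa_t\|b^U\|^2+6Le^{-t}V\|g^U\|,$$
$$\mathcal AP\le-ae^{-t}P+4e^{-t}V\big(\|g^U\|+\|b^U\|\big).$$
Set $a_0=1+(6L+4)^2/2$. Young's inequality and the identity $e^{-2t}V^2/\kappa_t=e^{-t}P$ give
$$\mathcal AH\le-\tfrac12\|w\|^2+2\eta^2\|v\|^2+(a_0-a)e^{-t}P+8\kappa_t\|b\|^2+\varepsilon e^{-t}.\tag{13}$$

**Step 3: the drift of $X$.** Define
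$$E_n=\sum_{j<n}\gamma\big(\tfrac12\|w_j\|^2+\eta^2\|v_j\|^2\big).$$
Since $\nabla f_t$ is $Le^{-t}$-Lipschitz, (12) gives
$$\begin{aligned}\mathcal AX&\le2Le^{-t}X+2\sqrt X\,\big(2\|w\|+\eta\|v\|+2\|b\|\big)\\&\le\Big(2Le^{-t}+\frac1{1+t_n}\Big)X+C(1+t_n)\big(\|w\|^2+\eta^2\|v\|^2+\|b\|^2\big).\end{aligned}$$
We have $X_0=0$. By (11) and the discrete Gronwall lemma on $\{0,\dots,n\}$,
$$X_n\le C(1+t_n)(E_n+\varepsilon).\tag{14}$$
Lemma C.1 then gives
$$\|\mu_n\|^2\le C(1+t_n)(1+E_n),\qquad \|v_n\|^2\le Ce^{-t_n}(1+E_n).\tag{15}$$

**Step 4: closing the estimates.** Let $Y_n=H_n+E_n$. Both summands are nonnegative. Sum (13), and use (8), (11), (15) and $\kappa_t\le e^a/\varepsilon$:
$$Y_n\le\Delta_0+C(\varepsilon+\eta^2)+\big(2(a_0-a)_++C\eta^2\big)\sum_{j<n}\gamma e^{-t_j}Y_j .$$
Since $\sum_j\gamma e^{-t_j}\le2$ and $\Delta_0\le1$, Gronwall's lemma gives
$$Y_n\le C_*\Delta_0+C(\varepsilon+\eta^2),\qquad C_*=e^{4(a_0-a)_+}.\tag{16}$$
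In particular, $Y_n\le C$. By (15), (8), the definition of $H$ and (10), respectively,
$$\|\mu_n\|^2\le CT,\qquad V_n^2\le C\varepsilon^{-2},\qquad F^*(y_n)\le\log N+C,\qquad |\theta_n|^2\le\lambda .$$
These bounds hold at $n=\tau$ and place that iterate in $\mathcal R$. Hence there is no exit, and $\tau=n_\varepsilon$. Claim (i) follows from (14) and (16).

For (ii), let $t_n\ge1$. By (10), some $j$ with $t_n-1\le t_j<t_n$ has $\mathcal E_j\le\varepsilon$. By (9) and Lemma C.1,
$$F_n-F_{\min}\le F^*(y_j)-F_{\min}+2\varepsilon\le H_j+Le^{-t_j}(1+\|\mu_j\|^2)+2\varepsilon .$$
The bounds (15) and (16) conclude the proof. ∎

## B LEARNING THE DATA DISTRIBUTION

We treat Sections 3.2 and 3.3 together. Let $x_i=\Psi(u_i)$, where the $u_i$ are independent with density $\rho_*$. Suppose that $\rho_*$ has finite moments of all orders and $\mathrm{KL}(\rho_*\|p)<\infty$. Start from (4), which is the identity encoder when $\Psi=\mathrm{id}$. Let $\rho$ satisfy Assumption 1. Define $\Lambda(\nu)=-\mathbb E_\pi\log m_\nu$ and
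$$\alpha_\varrho(u)=-\log\varrho(u)+\tfrac12\log\det\mathsf G(u)-\tfrac k2\log(2\pi c^2),\qquad A(\varrho)=\mathbb E_{\rho_*}\alpha_\varrho .$$
Then $A(\rho)=A(\rho_*)+\mathrm{KL}(\rho_*\|\rho)$.

**Lemma B.1.** *With probability at least $1-\varepsilon$, the first three conditions of Assumption 2 hold for a fixed $C_0$, and:*

*(i) $\Lambda(\nu)\le\Lambda_N(\nu)+\varepsilon$ for every $\nu$ with $\Lambda_N(\nu)\le1/\varepsilon$;*

*(ii) $F_{\min}+\Delta_0\le A(\rho)+2\varepsilon$;*

*(iii) $\Delta_0\le\mathrm{KL}(\rho_*\|\rho)+4\varepsilon$.*

*Proof.* The matrices $U^0=-\sinh(3\log\mathsf G)$ are bounded. The variance of $\alpha_\rho$ under $\rho_*$ is finite and independent of $c$. By the inequalities of Markov and Chebyshev, outside an event of probability $\mathcal O(\varepsilon^2)$, the three conditions hold and $\operatorname{avg}\alpha_\rho(u_i)\le A(\rho)+\varepsilon$.

(i) For a law on $\mathbb R^k$ with a finite moment of order $k+5$, the expected squared $W_2$ distance to its empirical law is at most $CN^{-2/(k+4)}$ (Horowitz and Karandikar, 1994). Here this is $\mathcal O(\varepsilon^{34})$. Since $\Psi$ is Lipschitz, the empirical law $\pi_N$ satisfies $W_2(\pi,\pi_N)\le c^2$ outside an event of probability $\mathcal O(\varepsilon^2)$. Lemma C.2 then gives $\sqrt\Lambda\le\sqrt{\Lambda_N}+c$, which implies (i).

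(ii) Use the decoder $G=\Psi$. Both $\Psi$ and $\log\rho$ have bounded second derivatives, so, uniformly in $i$,
$$\frac{\mathbb E|x_i-\Psi(Z_i)|^2}{2c^2}=\frac k2+\mathcal O(c),\qquad \mathrm{KL}(q_i\|\rho)=\alpha_\rho(u_i)-\frac k2+\mathcal O(c^2).$$
Thus $F_{\min}+\Delta_0\le F^\rho(\Psi,y_0)\le A(\rho)+2\varepsilon$.

(iii) By Jensen's inequality and Lemma C.3, every $\nu$ satisfies
$$\Lambda(\nu)-A(\rho_*)\ge-\log\int\frac{m_\nu(\Psi(u))\sqrt{\det\mathsf G(u)}}{(2\pi c^2)^{k/2}}\,\mathrm du\ge-\varepsilon .$$
Since $F_{\min}\le\log N$, part (i) gives $F_{\min}\ge A(\rho_*)-2\varepsilon$. Combine this with (ii). ∎

### B.1 Proof of Theorems 3.4 and 3.6

Take $\rho=\rho_*$, so that $\Delta_0\le4\varepsilon$. Theorem 3.3 and Lemma C.1 give the bounds on the gap and on the encoder.

**The decoder.** Let $\bar q=\operatorname{avg}q_i$ at the last iterate. The decomposition of Hoffman and Johnson (2016) and (1) give
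$$\mathrm{KL}(\bar q\|p)=F-F^{\bar q}\le\Delta .$$
The map $G_\infty=\Psi\circ\Phi_\infty^{-1}$ is Lipschitz, and $x_i=G_\infty(\Phi_\infty(u_i))$. Using $F\le1/\varepsilon$, $V\le\varepsilon^{-2}$ and (5),
$$\mathbb E_{\bar q}|G_{\hat\theta}-G_\infty|^2\le4c^2F+C\operatorname{avg}\big\{|\mu_i-\Phi_\infty(u_i)|^2+\operatorname{tr}\Sigma_i\big\}\le C\varepsilon T.$$
We have $p\le2\bar q+2(\sqrt p-\sqrt{\bar q})^2$ pointwise, and $\int(\sqrt p-\sqrt{\bar q})^2\le\mathrm{KL}(\bar q\|p)$. Therefore
$$\mathbb E_p\big[1\wedge|G_{\hat\theta}-G_\infty|^2\big]\le C\varepsilon T+2\Delta\le C\varepsilon T.$$

**The KL divergence.** When $\Psi=\mathrm{id}$, we have $\mathrm{KL}(\pi\|p_{\hat\theta})=\Lambda((G_{\hat\theta})_\#p)-A(\pi)$. By (1) and Lemma B.1(i)–(ii),
$$\mathrm{KL}(\pi\|p_{\hat\theta})\le F_{\min}+\Delta+\varepsilon-A(\pi)\le\Delta-\Delta_0+\mathrm{KL}(\pi\|\rho)+3\varepsilon .\tag{17}$$
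Taking $\rho=\pi$ completes the proof. ∎

### B.2 Proof of Corollary 3.5

We may suppose that $\delta\le1$. Assume first that some $\rho$ satisfies Assumption 1 and $\mathrm{KL}(\pi\|\rho)\le\delta/2$. Lemma B.1 then verifies Assumption 2. Choose $a\ge a_0$. Theorem 3.3 gives $\Delta-\Delta_0\le C\varepsilon T$, and (17) proves the result.

To construct $\rho$, let $\pi_B$ be $\pi$ conditioned on a large ball $B$. For $\beta,\sigma\in(0,1)$, set
$$\rho=\beta p+(1-\beta)\,\pi_B*\mathcal N(0,\sigma^2\mathrm I).$$
The ratio $\rho/p$ is at least $\beta$ and has bounded derivatives of all orders. Assumption 1 therefore holds with $\Gamma=\mathrm I$.

As $\sigma\to0$, $\rho$ converges almost everywhere to $\beta p+(1-\beta)\pi_B$. Since $\log(\rho/p)\ge\log\beta$, Fatou's lemma gives
$$\limsup_{\sigma\to0}\mathrm{KL}(\pi\|\rho)\le-\log(1-\beta)+\int_{B^c}\pi\log\frac{\pi}{\beta p}.$$
Choose $\beta$ small, then $B$ large, then $\sigma$ small. ∎

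## C TECHNICAL LEMMAS

**Lemma C.1.** *Under Assumption 1, there is $L$ such that for all $t\ge0$ and all $z$,*
$$|f_t(z)|\le Le^{-t}(1+|z|^2),\qquad |\nabla f_t(z)|\le Le^{-t}(1+|z|),\qquad |\nabla^jf_t(z)|\le Le^{-t}\quad(j=2,3,4).$$
*The flow converges to a bi-Lipschitz bijection $\Phi_\infty$ that transports $\rho$ to $p$. Moreover, $|\Phi_t(u)|\le C(1+|u|)$ and $|\Phi_t(u)-\Phi_\infty(u)|\le Ce^{-t}(1+|u|)$.*

*Proof.* Let $\Gamma_t=e^{-2t}\Gamma+(1-e^{-2t})\mathrm I$ and $A_t=e^{-t}\Gamma\Gamma_t^{-1}$. Gaussian conditioning gives
$$\rho_t=e^{\zeta_t}\mathcal N(\cdot\,;0,\Gamma_t),\qquad \zeta_t(z)=\log\mathbb E\,e^{\zeta(A_tz+W_t)},$$
where $W_t$ is a centered Gaussian vector whose law does not depend on $z$.

For $1\le j\le4$, each $j$-th derivative of $\zeta_t$ consists of $j$ factors $A_t$ and a polynomial in tilted moments of bounded derivatives of $\zeta$. It is therefore $\mathcal O(e^{-t})$. This Lipschitz bound and the normalization of $\rho_t$ give $\zeta_t(0)=\mathcal O(e^{-t})$. Since $\Gamma_t-\mathrm I=\mathcal O(e^{-2t})$, the bounds on $f_t$ follow.

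Gronwall's lemma shows that $\Phi_t$ and its inverse are $e^L$-Lipschitz, and gives the growth and convergence bounds. The limit is bi-Lipschitz, so its image is closed. The image is open by invariance of domain, hence equal to $\mathbb R^k$. Finally, (2) is the continuity equation $\partial_t\rho_t=\operatorname{div}(\rho_t\nabla f_t)$, so $(\Phi_t)_\#\rho=\rho_t\to p$. ∎

The next lemma combines a form of Hamilton's (1993) gradient estimate with a coupling argument as in Polyanskiy and Wu (2016).

**Lemma C.2.** *For every law $\nu$, $\big|\sqrt{\Lambda(\nu)}-\sqrt{\Lambda_N(\nu)}\big|\le W_2(\pi,\pi_N)/c$.*

*Proof.* Let $\nu_x(\mathrm dx')\propto e^{-|x-x'|^2/2c^2}\nu(\mathrm dx')$. Then
$$-\log m_\nu(x)=\frac{\mathbb E_{\nu_x}|x-X'|^2}{2c^2}+\mathrm{KL}(\nu_x\|\nu)\ge\frac{c^2}2\,|\nabla\log m_\nu(x)|^2 .$$
Thus $\sqrt{-\log m_\nu}$ is $1/c$-Lipschitz. Apply Minkowski's inequality under an optimal coupling of $\pi$ and $\pi_N$. ∎

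**Lemma C.3.** *For $\Psi$ as in Section 3.3 and small $c$,*
$$\sup_{x\in\mathbb R^d}\ (2\pi c^2)^{-k/2}\int e^{-|\Psi(u)-x|^2/2c^2}\sqrt{\det\mathsf G(u)}\,\mathrm du\le1+C\sqrt c .$$

*Proof.* Let $u_0$ minimize $|\Psi(u)-x|$, and let $\delta$ be the minimum. Then $|\Psi(u)-x|\ge\max\{\delta,\ |\Psi(u)-\Psi(u_0)|/2\}$, so
$$|\Psi(u)-x|^2\ge(\delta^2+|u-u_0|^2)/C .$$
If $\delta>\sqrt c$, the whole expression is $\mathcal O(c)$. In all cases, the set $\{|u-u_0|>\sqrt c\}$ contributes $\mathcal O(c)$.

Suppose now that $\delta\le\sqrt c$ and $|u-u_0|\le\sqrt c$. The vector $x-\Psi(u_0)$ is orthogonal to the range of $\nabla\Psi(u_0)$. Hence
$$|\Psi(u)-x|^2\ge|\Psi(u)-\Psi(u_0)|^2-C\delta|u-u_0|^2\ge(1-C\sqrt c)\,(u-u_0)^\top\mathsf G(u_0)(u-u_0).$$
We also have $\det\mathsf G(u)\le(1+C\sqrt c)\det\mathsf G(u_0)$. A Gaussian integral concludes the proof. ∎

**Proof of Proposition 3.1.** (i) Whitening multiplies the features by the square root of the pseudo-inverse of their empirical second-moment matrix. The resulting $K$ is an orthogonal projection of rank $N$, so $K=\mathrm I_N$.

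For Fourier features, $K_{ii}=1$. Each off-diagonal entry is an average of $m$ independent cosines with mean $e^{-|x_i-x_j|^2/2\sigma^2}\le\varepsilon/2N$. By Hoeffding's inequality, all these entries are at most $\varepsilon/N$ in absolute value, except with probability $2N^2e^{-N/8\varepsilon}\le\varepsilon$. Summing along rows gives $\eta\le\varepsilon$.

(ii) Take the piecewise linear nodal basis of a uniform simplicial grid of mesh $J^{-3}$, with nodes in $[-J-1,J+1]^k$. It has $\mathcal O(J^{4k})$ elements, each a ReLU network of bounded size (Arora et al., 2018). We have $\operatorname{Lip}\chi=\mathcal O(J^3)$. Interpolating $G$ gives an error $\mathcal O(J^{-2})$ with coefficients in $[-1,1]$, which proves the claim for this basis.

For Fourier features, $|\chi|=1$. By Markov's inequality, $\operatorname{Lip}\chi\le J^4$ except with probability $k/J^2$. Hoeffding's inequality on a net of polynomial size then gives, with total failure probability at most $1/J$,
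$$\sup_{|z|,|z'|\le J+1}\big|\chi(z)\cdot\chi(z')-e^{-|z-z'|^2/2\sigma^2}\big|\le J^{-4k-2}.$$
Set $\vartheta=(2\pi\sigma^2)^{-k/2}\int_{|z'|\le J+1}G(z')\chi(z')\,\mathrm dz'$. Then $|\vartheta|\le CJ^{4k}$ and, for $|z|\le J$,
$$|\vartheta\cdot\chi(z)-G(z)|\le CJ^{-2}+J\sigma\sqrt k+\mathbb P(\sigma|\xi|>1)\le1/J .\qquad∎$$
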